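# A Local Test for the Existence of Global Observers for Nonresonant Conservation Laws with Componentwise Lipschitz Boundary Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear conservation laws driven at the boundary by an ODE with a Lipschitz nonlinearity are studied. The nonlinearity acts componentwise, grows sublinearly, and is continuously differentiable near the equilibria. The linear data satisfy a nonresonance and nondegeneracy assumption that does not involve the nonlinearity. It is shown that a noise-robust global exponential observer exists if and only if the linearizations at the equilibria and at infinity are detectable. The same test determines the attainable decay rates. No bound is placed on the Lipschitz constant or on the transport times. The assumption holds for almost all linear data with at least as many independent outputs as nonlinear channels and at least three more ODE states than channels. The observer runs a fixed number of model simulations per period, with parameters obtained nonconstructively. Examples show that constant-gain injection cannot achieve this result, and that neither nonresonance nor the componentwise structure can be dropped.

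## I. Introduction

A process is often sensed only after its state has been carried along a pipe, a channel or a transmission line. The resulting model is an ODE feeding a hyperbolic PDE whose outflow is measured [2]. When several characteristic speeds are present, the sensor reads a mixture of the process state at different past times. For linear ODEs, observers have been obtained by Lyapunov methods [3], [4] and by backstepping [5].

Ferrante and Cristofaro [1] allowed a Lipschitz nonlinearity in the ODE. They gave bilinear matrix inequalities under which a copy of the plant with a constant injection gain converges exponentially; see [6] for a related semilinear problem. Their conditions, like the classical finite-dimensional ones [7]–[9], see the nonlinearity only through a bound on its slopes. Any such condition must fail as soon as one linear gain within that bound makes the plant undetectable. Chain observers [10], [11] handle long output delays, but they build on a design for the undelayed system. These results do not say which plants have an observer.

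General nonlinear theory addresses that question through conditions on all pairs of trajectories. Incremental output-to-state stability is necessary for robust estimation [12], [13] and underlies moving horizon estimators [14], [15]. Backward distinguishability yields Kazantzis–Kravaris/Luenberger observers [16]. Such properties are hard to verify for a given plant. The generic observability theorems [17], [18] perturb a nonlinear output map, and they do not decide a given case either.

In this paper we show that, for a large class of plants of the form considered in [1], this global question has a local answer. Suppose that the nonlinearity is componentwise, sublinear and $\mathcal C^1$ near the equilibria, and that the linear data are nonresonant and nondegenerate (Assumptions 1 and 2). Then *a robust global exponential observer exists exactly when the linearizations at the equilibria and at infinity pass the Hautus test* (Theorem 1). Limit cycles, chaotic motions and unbounded solutions need not be examined. Slopes that make the linear plant undetectable are harmless unless they occur at an equilibrium or at infinity. Under a condition on the dimensions, the excluded linear data form a single null set, the same for all these nonlinearities (Theorem 2).

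The key step is a rigidity property. An estimation error invisible at the output forces the nonlinearity to be affine along an entire trajectory, and averaging that trajectory produces an equilibrium. The supporting tools are known. We use the necessity argument of [12], [13], the moving horizon principle [14], [15], and Pólya peaks [19]. We also use compactness over a translation hull, an idea going back to Favard that was recently applied to linear transport systems in [20].

Section II states the problem. Section III proves the criterion, and Section IV proves that its assumption on the linear data is generic. Section V contains examples, and Section VI concludes.

### Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The $i$th row of a matrix $C$ is $C_i$, and the $i$th column of $M$ is $M^i$. For a Lipschitz function $\psi:\mathbb R\to\mathbb R$, the Clarke derivative $\partial\psi(a)$ is the closed interval between the lower and upper limits of $(\psi(b)-\psi(c))/(b-c)$ as $b,c\to a$ with $b\ne c$. It equals $\{\psi'(a)\}$ if $\psi$ is $\mathcal C^1$ near $a$. Convergence of functions on $\mathbb R$, whether uniform, $\mathcal C^1$, or weak-$*$ in $\mathcal L^\infty$, is understood on compact intervals.

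## II. Problem Formulation and Outline of the Solution

Consider the plant of [1], with measurement noise $\nu\in\mathcal L^2_{\rm loc}$:

$$
\begin{aligned}
&\partial_t x(t,z)+\Lambda\,\partial_z x(t,z)=0,\qquad t>0,\ z\in(0,1),\\
&x(t,0)=C\chi(t),\\
&\dot\chi=f(\chi):=A\chi+B\Psi(Z\chi),\\
&y(t)=Mx(t,1)+\nu(t).
\end{aligned}\tag{1}
$$

The state $(x,\chi)$ belongs to $\mathcal Z:=\mathcal L^2(0,1;\mathbb R^{n_x})\times\mathbb R^n$. The map $\Psi$ is globally Lipschitz with constant $\ell$, and $\Lambda=\operatorname{diag}(1/\tau_i)$ with $\tau_i>0$. Set $\tau:=\max_i\tau_i$, and let $\Phi_t$, $t\in\mathbb R$, be the flow of $f$.

Solutions are given by characteristics: $x_i(t,z)=C_i\chi(t-\tau_iz)$ if $t\ge\tau_iz$, and $x_i(t,z)=x_i(0,z-t/\tau_i)$ otherwise. Hence $y=\mathcal H\chi+\nu$ on $[\tau,\infty)$, where the operator $\mathcal H$ and its symbol are

$$
(\mathcal H\chi)(t):=\sum_i M^iC_i\,\chi(t-\tau_i),\qquad H(s):=\sum_i M^iC_i\,e^{-s\tau_i}.
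$$

**Definition 1.** Let $\alpha\ge0$. A matrix $F\in\mathbb R^{n\times n}$ is *$\alpha$-detectable* if there are no $s\in\mathbb C$ and $v\in\mathbb C^n\setminus\{0\}$ with $\operatorname{Re}s\ge-\alpha$, $Fv=sv$ and $H(s)v=0$.

### A. Assumptions

**Assumption 1.** $\Psi(a_1,\dots,a_m)=(\psi_1(a_1),\dots,\psi_m(a_m))$, and $\psi_j(a)/a\to0$ as $|a|\to\infty$ for each $j$.

Saturations, sigmoids and sinusoids satisfy this assumption. Dead-zones and other asymptotically linear functions satisfy it once their linear part is moved into $A$. Thus $A$ is the linearization of $f$ at infinity. We write $\partial\Psi(a)$ for the set of matrices $\operatorname{diag}(\delta_j)$ with $\delta_j\in\partial\psi_j(a_j)$.

A number $s\in\mathbb C$ is a *zero*, with *direction* $(v,u)\neq0$, if

$$
\mathcal P(s)\begin{bmatrix}v\\u\end{bmatrix}=0,\qquad 
\mathcal P(s):=\begin{bmatrix}sI-A&-B\\H(s)&0\end{bmatrix}.
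$$

**Assumption 2.**

1. $A$ is invertible, and $(Z_j,A)$ is observable for each $j$.
2. Every zero $s$ and each of its directions $(v,u)$ satisfy $\operatorname{Re}s\ne0$ and $Z_jv\neq0$ for all $j$.
3. *(Nonresonance.)* Two distinct zeros with the same real part are complex conjugates.

Unstable zeros are allowed, even infinitely many. Item 2 implies that $B$ is injective. Item 3 implies that there are at least $m$ outputs, since otherwise every $s$ would be a zero.

### B. Abstract Formulation

Let $\mathcal E$ be the closure, for uniform convergence on compact intervals, of the set of functions $(\chi-\tilde\chi)/\varepsilon$, where $\varepsilon>0$ and $\chi,\tilde\chi:\mathbb R\to\mathbb R^n$ solve $\dot\chi=f(\chi)$. A sequence $(\chi_k,\tilde\chi_k,\varepsilon_k)$ *represents* $\eta\in\mathcal E$ if $(\chi_k-\tilde\chi_k)/\varepsilon_k\to\eta$.

The set $\mathcal E$ is invariant under time shifts and positive scaling. With $c_0:=|A|+\ell|B||Z|$, its elements satisfy

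$$
|\dot\eta|\le c_0|\eta|\ \text{ a.e.},\qquad |\eta(t)|\le e^{c_0|t-r|}|\eta(r)|\quad\forall t,r\in\mathbb R. \tag{2}
$$

In particular, a nonzero element never vanishes. The set $\{\eta\in\mathcal E:|\eta(0)|=1\}$ is compact by the Arzelà–Ascoli theorem.

**Definition 2.** A *hidden mode with exponent* $\sigma\in\mathbb R$ is a nonzero $\eta\in\mathcal E$ such that $\mathcal H\eta=0$ on $\mathbb R$ and $e^{-\sigma t}\eta(t)$ is bounded on $\mathbb R$.

No structure is imposed on the observer. It is any rule that produces an estimate $(\hat x(t),\hat\chi(t))\in\mathcal Z$ from an initial guess $(\hat x_0,\hat\chi_0)\in\mathcal Z$ and the restriction of $y$ to $(0,t)$.

**Problem 1.** Given $\alpha\ge0$, find an observer and constants $\kappa>0$, $\lambda>\alpha$ such that

$$
\|(x-\hat x,\chi-\hat\chi)(t)\|_{\mathcal Z}\le\kappa e^{-\lambda t}\|(x(0)-\hat x_0,\chi(0)-\hat\chi_0)\|_{\mathcal Z}
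+\kappa\Big(\int_0^te^{-2\lambda(t-r)}|\nu(r)|^2dr\Big)^{1/2} \tag{3}
$$

for all initial states, initial guesses, noises and $t\geq0$.

For $\alpha=0$ and $\nu=0$, (3) is the estimate sought in [1]. The discounted noise term is of the type used in [13].

We first show that hidden modes are the only obstruction to Problem 1. We then show that each hidden mode is a single exponential. Finally, we trace that exponential to an equilibrium or to infinity.

## III. Necessary and Sufficient Conditions for Observer Design

The first result needs neither Assumption 1 nor Assumption 2.

**Proposition 1.** *For $\alpha\ge0$, the following are equivalent.*

*(a) Problem 1 is solvable.*

*(b) There is no hidden mode with exponent $\sigma\ge-\alpha$.*

*(c) There exist $h,K>0$ and $T>\max\{h,\tau\}$ such that, with $\theta:=e^{-\alpha h}/4$,*

$$
|\eta(h)|\le\theta|\eta(0)|+K\|\mathcal H\eta\|_{\mathcal L^2(\tau,T)}\qquad\forall\eta\in\mathcal E. \tag{4}
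$$

*Proof.* **(a)⇒(b).** Let $\chi,\tilde\chi$ solve the ODE on $\mathbb R$. Complete them to solutions of (1) by setting $x_i(t,z)=C_i\chi(t-\tau_iz)$, and likewise for $\tilde x$. Their noise-free outputs are $\mathcal H\chi$ and $\mathcal H\tilde\chi$ for all $t\ge0$.

Give the observer the exact initial state and output of the second solution. By (3), it returns that solution. The same data are also a measurement of the first solution with noise $-\mathcal H\eta$, where $\eta=\chi-\tilde\chi$. Hence (2) and (3) give

$$
|\eta(t)|\le\kappa'e^{-\lambda t}|\eta(0)|+\kappa\|\mathcal H\eta\|_{\mathcal L^2(0,t)}
$$

for a constant $\kappa'$. By scaling and closure, this holds on $\mathcal E$. If $\eta$ is a hidden mode with exponent $\sigma\ge-\alpha$, apply it to $\eta(\cdot-t)$. We obtain $|\eta(0)|\le\kappa'e^{-\lambda t}|\eta(-t)|=O(e^{-(\lambda+\sigma)t})\to0$, a contradiction.

**(b)⇒(c).** Let $\mathcal N:=\{\eta\in\mathcal E:\mathcal H\eta=0\text{ on }[\tau,\infty)\}$. Take a nonzero $\eta\in\mathcal N$ and set

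$$
\sigma:=\limsup_{t\to\infty}t^{-1}\log|\eta(t)|\in[-c_0,c_0],\qquad g(t):=\log|\eta(t)|-\sigma t.
$$

We construct a hidden mode with exponent $\sigma$. Fix $\epsilon>0$. There is a constant $c_\epsilon$ with $g(t)\le c_\epsilon+\epsilon t/4$ for $t\ge0$, and there are arbitrarily large $t_0$ with $g(t_0)\ge-\epsilon t_0/4$. Let $t_1$ maximize $g(t)-\epsilon|t-t_0|$ over $t\ge0$. Then

$$
g(t)\le g(t_1)+\epsilon|t-t_1|\qquad\forall t\ge0.
$$

Comparing the values at $t_1$ and $t_0$ also gives $5\epsilon t_1/4\ge3\epsilon t_0/4-c_\epsilon$, so we can arrange $t_1\ge1/\epsilon$.

The function $\eta_\epsilon:=\eta(t_1+\cdot)/|\eta(t_1)|$ satisfies $|\eta_\epsilon(t)|\le e^{\sigma t+\epsilon|t|}$ for $t\ge-t_1$, and $\mathcal H\eta_\epsilon=0$ on $[\tau-t_1,\infty)$. Any limit point as $\epsilon\to0$ is a hidden mode with exponent $\sigma$. By (b), $\sigma<-\alpha$.

Consequently, each $\eta\in\mathcal N$ with $|\eta(0)|=1$ has a time $t\ge1$ at which $e^{\alpha t}|\eta(t)|<1/2$. By compactness, these times can be chosen in a fixed bounded interval. Since $\mathcal N$ is invariant under forward shifts and scaling, iteration and (2) show that $e^{\alpha t}|\eta(t)|\to0$ uniformly over these $\eta$. Choose $h>0$ such that $|\eta(h)|\le e^{-\alpha h}|\eta(0)|/8$ on $\mathcal N$.

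Suppose that (4) fails with $T=K=k$ for all large integers $k$. Then there are $\eta_k\in\mathcal E$ with

$$
|\eta_k(0)|=1,\qquad|\eta_k(h)|>\theta,\qquad\|\mathcal H\eta_k\|_{\mathcal L^2(\tau,k)}\le e^{c_0h}/k.
$$

A limit point belongs to $\mathcal N$ and contradicts the choice of $h$.

**(c)⇒(a).** Write $\|\cdot\|$ for the norm of $\mathcal L^2(\tau,T)$. Let $Y(\xi)$ be the restriction of $\mathcal H[\Phi_\cdot(\xi)]$ to $(\tau,T)$. The map $Y$ has a global Lipschitz constant $K_1$, which we take so that $KK_1\ge\theta$. Fix a finite set $\mathcal Q\subset\mathbb R^n$ containing $0$ such that each point of the unit ball lies within

$$
\epsilon:=\frac{\theta^2}{KK_1(\theta+KK_1)}
$$

of $\mathcal Q$. Let $y_k$ and $\nu_k$ be the restrictions of $y(kh+\cdot)$ and $\nu(kh+\cdot)$ to $(\tau,T)$, so that $y_k=Y(\chi(kh))+\nu_k$. Starting from $\xi_0=\hat\chi_0$, define

$$
\begin{aligned}
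&J_k(\xi):=\theta|\xi-\xi_k|+K\|y_k-Y(\xi)\|,\qquad r_k:=J_k(\xi_k)/\theta,\\
&\xi_k^*\in\operatorname*{arg\,min}_{\xi\in\xi_k+r_k\mathcal Q}J_k(\xi),\qquad \xi_{k+1}:=\Phi_h(\xi_k^*).
\end{aligned}\tag{5}
$$

Ties are broken by a fixed ordering of $\mathcal Q$. The point $\xi_{k+1}$ is available at time $kh+T$. Set $\hat\chi(t):=\Phi_{t-kh}(\xi_k)$, where $\xi_k$ is the latest available point; then $0\le t-kh\le T$. Let $\hat x$ solve the transport equation with initial value $\hat x_0$ and boundary value $C\hat\chi$.

Put $E_k:=|\chi(kh)-\xi_k|$. We claim that

$$
J_k(\xi_k^*)\le2\theta E_k+2K\|\nu_k\|. \tag{6}
$$

If $r_k\le E_k$, the candidate $\xi_k$ proves the claim. Otherwise some candidate lies within $\epsilon r_k$ of $\chi(kh)$. The function $J_k$ is $(\theta+KK_1)$-Lipschitz, and $J_k(\chi(kh))=\theta E_k+K\|\nu_k\|$. Moreover, $\theta r_k\le K(K_1E_k+\|\nu_k\|)$, so $(\theta+KK_1)\epsilon r_k\le\theta E_k+K\|\nu_k\|$. This proves (6).

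By (4), the triangle inequality and (6),

$$
E_{k+1}\le\theta E_k+K\|\nu_k\|+J_k(\xi_k^*)\le3\theta E_k+3K\|\nu_k\|.
$$

Choose $\lambda>\alpha$ with $3\theta e^{\lambda h}<1$, and put $W(t)^2:=\int_0^te^{2\lambda r}|\nu(r)|^2dr$. If $\xi_k$ is available at time $t$, then $e^{\lambda ih}\|\nu_i\|\le W(t)$ for $i<k$. Summing the recursion and using (2), we find

$$
e^{\lambda t}|\chi(t)-\hat\chi(t)|\le c\,(E_0+W(t))
$$

for a constant $c$. The initial PDE error leaves the domain by time $\tau$. The rest of $x-\hat x$ consists of values of $C(\chi-\hat\chi)$ delayed by at most $\tau$. Thus (3) holds. ∎

The next result uses nonresonance to determine the form of hidden modes.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\eta$ be a hidden mode with exponent $\sigma$. Then $\sigma\ne0$ and $\eta(t)=\operatorname{Re}(ve^{st})$, where $\operatorname{Re}s=\sigma$ and $v$ is real if $s$ is real. There is a real matrix $\Delta=\operatorname{diag}(\delta_j)$ such that*

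$$
(A+B\Delta Z)v=sv,\qquad H(s)v=0,\qquad Z_jv\ne0\quad\forall j. \tag{7}
$$

*Moreover, every sequence representing $\eta$ satisfies*

$$
w_k:=\frac{\Psi(Z\chi_k)-\Psi(Z\tilde\chi_k)}{\varepsilon_k}\longrightarrow\Delta Z\eta\quad\text{weak-}*. \tag{8}
$$

*Proof.* With $\eta_k:=(\chi_k-\tilde\chi_k)/\varepsilon_k$, we have $\dot\eta_k=A\eta_k+Bw_k$ and $|w_{k,j}|\le\ell|Z_j\eta_k|$. Any weak-$*$ limit point $w$ of $w_k$ therefore satisfies

$$
\dot\eta=A\eta+Bw,\qquad|w_j|\le\ell|Z_j\eta|\quad\text{a.e.} \tag{9}
$$

Since $B$ is injective, $\eta$ determines $w$. Thus $w_k\to w$ for every representing sequence.

The function $p(t):=e^{-\sigma t}(\eta(t),w(t))$ is bounded and nonzero. Its Fourier transform is a tempered distribution, and (9) together with $\mathcal H\eta=0$ gives $\mathcal P(\sigma+i\omega)\hat p=0$. Near a frequency at which $\sigma+i\omega$ is not a zero, $\mathcal P$ has a smooth left inverse, so $\hat p$ vanishes there. By nonresonance, $\hat p$ is supported in $\{\omega_0,-\omega_0\}$, where $s=\sigma+i\omega_0$ is a zero.

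It follows that $p$ is a combination of $e^{\pm i\omega_0t}$ with polynomial coefficients. Boundedness makes these coefficients constant. Since $p$ is real,

$$
(\eta,w)(t)=\operatorname{Re}\big((v,u)e^{st}\big),
$$

where $(v,u)$ is a direction of $s$, real if $s$ is real. Assumption 2 gives $\sigma\neq0$ and $Z_jv\ne0$.

Set $\delta_j:=u_j/(Z_jv)$. If $s$ is real, so is $\delta_j$. Otherwise choose $t$ for which $Z_jve^{st}$ is purely imaginary. By (9) and continuity, $u_je^{st}$ is purely imaginary too, so $\delta_j$ is again real. Now $u=\Delta Zv$ gives (7) and (8). ∎

The following fact converts information on secant slopes into an exact identity for the nonlinearity. It requires no differentiability of that nonlinearity.

**Fact 1.** *Let $\phi_k:\mathbb R\to\mathbb R$ be $\ell$-Lipschitz and converge to $\phi$ uniformly on compact intervals. On a compact interval $I$, let $a_k$ and $b_k$ converge in $\mathcal C^1$ to the same function $a$, with $a_k(t)\ne b_k(t)$ for all $t$. Suppose that*

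$$
g_k:=\frac{\phi_k(a_k)-\phi_k(b_k)}{a_k-b_k}
$$

*converges weak-$*$ to a constant $\delta$. Then $\phi(a(t))-\delta a(t)$ is constant on $I$.*

*Proof.* The mean value $\mu_k:=(a_k-b_k)^{-1}\int_{b_k}^{a_k}\phi_k(r)\,dr$ is a $\mathcal C^1$ function of $t$, and it converges uniformly to $\phi(a)$. Differentiation gives

$$
\dot\mu_k=g_k\dot b_k+\frac{\phi_k(a_k)-\mu_k}{a_k-b_k}\,(\dot a_k-\dot b_k).
$$

The fraction is bounded by $\ell$, so the last term tends uniformly to zero. Integrating over $[t_1,t_2]\subset I$ and passing to the limit yields $\phi(a(t_2))-\phi(a(t_1))=\delta\,(a(t_2)-a(t_1))$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge0$.*

*(a) Suppose that $A$ is $\alpha$-detectable, and that $A+B\Delta Z$ is $\alpha$-detectable whenever $f(\chi^*)=0$ and $\Delta\in\partial\Psi(Z\chi^*)$. Then an observer of the form (5) solves Problem 1.*

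*(b) If Problem 1 is solvable, then $A$ is $\alpha$-detectable, and so is $Df(\chi^*)$ at every equilibrium $\chi^*$ where $f$ is differentiable.*

*In particular, if $\Psi$ is $\mathcal C^1$ near $Z\chi^*$ for every equilibrium $\chi^*$, then Problem 1 is solvable if and only if $A$ and all the matrices $Df(\chi^*)$ are $\alpha$-detectable.*

*Proof.* **Part (a).** By Proposition 1, it suffices to exclude a hidden mode $\eta$ with exponent $\sigma\ge-\alpha$. Suppose that one exists, and take $s,v,\Delta$ from Proposition 2. By (7), $A+B\Delta Z$ is not $\alpha$-detectable, so $\Delta\ne0$. We reach a contradiction by finding an equilibrium $\chi^*$ with $\Delta\in\partial\Psi(Z\chi^*)$.

*Step 1: an identity along limit trajectories.* Let $(\chi_k,\tilde\chi_k,\varepsilon_k)$ represent $\eta$, and let $R_k>0$. Suppose that $\chi_k/R_k$ and $\tilde\chi_k/R_k$ converge in $\mathcal C^1$ to the same function $X$, and that $\Psi(R_k\,\cdot)/R_k\to\Psi_*$ uniformly on compact sets. We claim that

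$$
\Psi_*(ZX(t))-\Delta ZX(t)\ \text{ is constant on }\mathbb R. \tag{10}
$$

Fix $j$ and a compact interval on which $Z_j\eta$ does not vanish. For large $k$, apply Fact 1 with

$$
\phi_k=\psi_j(R_k\,\cdot)/R_k,\qquad a_k=Z_j\chi_k/R_k,\qquad b_k=Z_j\tilde\chi_k/R_k.
$$

Here $g_k=w_{k,j}/(Z_j\eta_k)$, which converges weak-$*$ to $\delta_j$ by (8). Hence the $j$th component of (10) is constant on the interval. The zeros of $Z_j\eta$ are isolated because $Z_jv\ne0$, so continuity proves (10).

*Step 2: every representing sequence has bounded initial values.* Otherwise, along a subsequence, $R_k:=\max\{|\chi_k(0)|,|\tilde\chi_k(0)|\}\to\infty$. By Assumption 1, $\Psi(R_k\,\cdot)/R_k\to0$ uniformly on compact sets. Along a further subsequence, $\chi_k/R_k$ and $\tilde\chi_k/R_k$ converge in $\mathcal C^1$ to solutions $X,\tilde X$ of $\dot X=AX$, not both zero. Since $\eta(0)\ne0$, we may also assume that $\varepsilon_k/R_k\to\beta<\infty$. Then $X-\tilde X=\beta\eta$.

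If $\beta>0$, then $\dot\eta=A\eta$. Thus $B\Delta Z\eta=0$, which forces $\Delta=0$.

If $\beta=0$, then $X=\tilde X\ne0$, and (10) says that each $\delta_jZ_jX$ is constant. However, $Z_j\dot X(t)=Z_je^{At}AX(0)$ is not identically zero, by item 1 of Assumption 2. Again $\Delta=0$. Both cases are impossible.

*Step 3: some representing sequence has $\varepsilon_k\to0$.* By Step 2, we may assume that $\chi_k\to\chi$, $\tilde\chi_k\to\tilde\chi$ and $\varepsilon_k\to\beta<\infty$, where $\chi,\tilde\chi$ solve the ODE. If $\beta=0$, there is nothing to prove.

Otherwise $\chi-\tilde\chi=\beta\eta$. Since $\sigma\ne0$, there are times $t_k$ with $\sigma t_k\to-\infty$ and $t_k\operatorname{Im}s\in2\pi\mathbb Z$. For these times $\eta(\cdot+t_k)=e^{\sigma t_k}\eta$. Therefore

$$
\big(\chi(\cdot+t_k),\ \tilde\chi(\cdot+t_k),\ \beta e^{\sigma t_k}\big)
$$

represents $\eta$ and has the required property.

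*Step 4: the nonlinearity is affine along a trajectory.* Take the sequence from Step 3. By Step 2, after extracting a subsequence, $\chi_k$ and $\tilde\chi_k$ converge in $\mathcal C^1$ to the same solution $\chi$. Let $I_j$ be the closure of the interval $Z_j\chi(\mathbb R)$. Identity (10) with $R_k=1$ gives a vector $c\in\mathbb R^m$ such that

$$
\psi_j(a)=\delta_ja+c_j\qquad\forall a\in I_j. \tag{11}
$$

We also have

$$
\delta_j\in\partial\psi_j(a)\qquad\forall a\in I_j. \tag{12}
$$

If $I_j$ has positive length, this follows from (11). If $I_j=\{a\}$, the secant slopes $g_k$ of Step 1 are taken between points converging uniformly to $a$. Their distance to the interval $\partial\psi_j(a)$ then tends uniformly to zero, so their weak-$*$ limit $\delta_j$ lies in that interval.

*Step 5: averaging gives an equilibrium.* By (11) and sublinearity, $I_j$ is bounded whenever $\delta_j\ne0$. Hence $\Psi(Z\chi(\cdot))$ is bounded. Since $\Delta\neq0$, at least one $Z_j\chi$ is bounded as well. The observable system $(Z_j,A)$ thus has bounded input and bounded output. Its observability Gramian on unit intervals shows that $\chi$ is bounded.

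Let $\chi^*$ be a limit point of $t^{-1}\int_0^t\chi(r)\,dr$ as $t\to\infty$. By (11), $\dot\chi=(A+B\Delta Z)\chi+Bc$, and averaging gives

$$
(A+B\Delta Z)\chi^*+Bc=0.
$$

Each $I_j$ is closed and convex, so $Z_j\chi^*\in I_j$. Now (11) gives $f(\chi^*)=0$, and (12) gives $\Delta\in\partial\Psi(Z\chi^*)$. This is the desired contradiction.

**Part (b).** In the first case, let $F=Df(\chi^*)$, $\bar\chi=\chi^*$ and $\varepsilon\to0$. In the second, let $F=A$, $\bar\chi=0$ and $\varepsilon\to\infty$. In both cases the fields $\xi\mapsto f(\bar\chi+\varepsilon\xi)/\varepsilon$ share a Lipschitz constant and converge to $F\xi$ uniformly on compact sets. By Gronwall's inequality,

$$
\big(\Phi_t(\bar\chi+\varepsilon\xi)-\Phi_t(\bar\chi)\big)/\varepsilon\longrightarrow e^{Ft}\xi .
$$

Thus $\mathcal E$ contains all solutions of $\dot\eta=F\eta$. If $(s,v)$ violates Definition 1 for $F$, scale $v$ so that $\operatorname{Re}v\neq0$. Then $\operatorname{Re}(ve^{st})$ is a hidden mode with exponent at least $-\alpha$, contradicting Proposition 1. ∎

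**Remark 1.** If there are finitely many equilibria and $\Psi$ is $\mathcal C^1$ near them, the criterion is an eigenvector test on finitely many matrices. The observer (5) uses a fixed number of ODE simulations per period and no derivatives of $\Psi$. However, $h$, $T$ and $K$ come from a compactness argument, and $\mathcal Q$ may be exponentially large in $n$. Theorem 1 settles existence and attainable rates, not computational cost.

## IV. Genericity of the Assumption on the Linear Data

**Theorem 2.** *Let $n\ge m+3$. Fix any speeds, any $B$ of rank $m$, and any $M$ of rank at least $m$. Then Assumption 2 holds for Lebesgue almost every $(A,C,Z)$. For each such triple, Theorem 1 applies simultaneously to all Lipschitz $\Psi$ satisfying Assumption 1.*

*Proof.* Item 1 of Assumption 2 fails only on a proper algebraic set. For the other items, fix $N\in\mathbb R^{(n-m)\times n}$ of full row rank with $NB=0$. A zero is then a number $s$ for which $N(sI-A)v=0$ and $H(s)v=0$ for some $v\ne0$.

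*Encoding.* Consider one zero, or two distinct nonconjugate zeros. To a real zero, associate the real column $v$ and the block $[s]$. To a zero $\sigma+i\omega$ with $\omega>0$, associate the columns $\operatorname{Re}v,\operatorname{Im}v$ and the block $\left[\begin{smallmatrix}\sigma&\omega\\-\omega&\sigma\end{smallmatrix}\right]$. Collect the columns in $V\in\mathbb R^{n\times r}$ and the blocks in a block-diagonal $S\in\mathbb R^{r\times r}$, where $r\le4$. Then

$$
NAV=NVS,\qquad\sum_iM^iC_iVe^{-\tau_iS}=0. \tag{13}
$$

Let $\rho:=\operatorname{rank}V$. For fixed $(S,V)$, these are affine equations in $(A,C)$. The first has rank $(n-m)\rho$. The second has rank at least $m\rho$, as one sees by varying the rows of $C$ associated with $m$ independent columns of $M$. The total rank is at least $n\rho$.

*Dimension count.* Fix $S$ and $\rho$. Consider the matrices $V$ of rank $\rho$, with no zero column block, for which $NAV=NVS$ has a solution $A$. We claim that this semialgebraic set has dimension at most $n\rho$.

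The claim is clear if $\rho=r$. Otherwise let $U:=\ker V$ and $d:=\dim(U+SU)-\dim U$. The eigenvalues of $S$ are simple, so its real invariant subspaces are sums of its blocks. As no column block of $V$ vanishes, $U$ is not invariant, and $d\ge1$.

Solvability forces $NV$ to vanish on $U+SU$. For fixed $U$, the matrix $V$ therefore lies in a linear space of dimension

$$
n\rho-(n-m)d\le n\rho-3d.
$$

The subspace $U$ varies in a Grassmannian of dimension $\rho(r-\rho)$. This is at most $3d$ unless $r=4$, $\rho=2$ and $d=1$. In that case $U+SU\ne\mathbb R^4$ is a proper algebraic condition on $U$, because it fails for $U=\operatorname{span}(\xi,S^2\xi)$ with $\xi$ cyclic for $S$. Thus $U$ varies in dimension at most $3$, and the claim follows.

We may rescale each vector $v$ so that one of its entries equals $1$, which removes $r$ real parameters. If $S$ ranges over a semialgebraic family of dimension $q$, the normalized pairs $(S,V)$ consequently form a semialgebraic set of dimension at most $q+n\rho-r$.

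*Conclusion.* Suppose that an analytic family of affine systems has rank greater than the dimension of its semialgebraic parameter set. Then the union of its solution sets is null. Indeed, split the parameter set into finitely many manifolds and solve locally using a nonzero minor. This covers the union by countably many smooth images of manifolds of less than full dimension.

Now apply this observation to each possible failure.

- A zero at $0$ has $(r,q)=(1,0)$, and a nonzero imaginary zero has $(r,q)=(2,1)$.
- Two distinct nonconjugate zeros with equal real parts have $(r,q)=(3,2)$ or $(4,3)$.
- A single zero with $Z_jv=0$ has $q=r$, and the equation $Z_jV=0$ is added to (13).

In the first two cases, the parameter dimension is at most $n\rho-1$ and the rank is at least $n\rho$. In the last, the dimension is at most $n\rho$ and the rank in $(A,C,Z)$ is at least $n\rho+\rho$. Every failure thus occurs on a null set. ∎

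For a fixed smooth nonlinearity, the test itself is almost always passed.

**Corollary 1.** *In the setting of Theorem 2, fix a Lipschitz $\Psi\in\mathcal C^1$ satisfying Assumption 1. For almost every $(A,C,Z)$, Problem 1 is solvable for every $\alpha\ge0$.*

*Proof.* Fix $Z$ and all columns of $A$ except the $i$th. On $\{\chi_i\ne0\}$, the equation $f(\chi)=0$ expresses that column as a $\mathcal C^1$ function of $\chi$. By Sard's theorem, almost every value has a discrete preimage. Hence almost every $(A,Z)$ gives countably many equilibria.

Fix such a pair with $(Z,A)$ observable. Then $Z$ is injective on every eigenspace of any matrix $A+B\Delta Z$, so these eigenspaces have dimension at most $m$. Since $\operatorname{rank}M\ge m$, some complex $C$ makes $H(s)$ injective on a given eigenspace with eigenvalue $s$. The corresponding minor is a nonzero polynomial in $C$, so almost every real $C$ does the same.

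Only countably many eigenspaces are involved. The exceptional sets are projections of closed sets and hence measurable. Fubini's theorem and Theorems 1 and 2 finish the proof. ∎

## V. Examples

### A. An Exact Answer Beyond Constant Gains

Take the matrices of the example in [1], with a differential sensor:

$$
\Lambda=\begin{bmatrix}\tfrac32&0\\0&2\end{bmatrix},\quad
A=\begin{bmatrix}-1&2\\2.05&-4\end{bmatrix},\quad
B=\begin{bmatrix}0\\ \tfrac12\end{bmatrix},\quad
Z=\begin{bmatrix}1&1\end{bmatrix},\quad C=I,\quad M=\begin{bmatrix}1&-1\end{bmatrix}.
$$

This plant is too small for Theorem 2, so we check Assumption 2 directly. Item 1 is immediate. The zeros and their directions, up to scaling, are given by

$$
s+1=2e^{-s/6},\qquad v=(2,s+1),\qquad u=2(s^2+5s-0.1).
$$

Taking moduli shows that $\operatorname{Re}s$ determines $|\operatorname{Im}s|$, which is nonresonance. An imaginary zero would equal $\pm i\sqrt3$, and neither value solves the equation. Nor does $s=-3$, so $Zv=s+3\ne0$.

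The matrix $A+\delta BZ$ has an unobservable eigenvalue $s$ exactly when $s$ is a zero and

$$
\delta=\frac{u}{Zv}=2\Big(s+2-\frac{6.1}{s+3}\Big).
$$

The right-hand side has imaginary part $2(1+6.1/|s+3|^2)\operatorname{Im}s$. For real $\delta$, only the unique real zero $s_0\approx0.762$ matters. Its slope is $\delta_0\approx2.280$.

Since $ZA^{-1}B=15$, equilibria correspond to solutions of $a+15\Psi(a)=0$. For every sublinear Lipschitz $\Psi\in\mathcal C^1$, Theorem 1 therefore gives a dichotomy. If some solution has $\Psi'(a)=\delta_0$, Problem 1 is solvable for no $\alpha\ge0$. Otherwise it is solvable for every $\alpha\geq0$.

Next let $\Psi=\gamma\operatorname{dz}$ with $\gamma\ge0$, where $\operatorname{dz}$ is the unit dead-zone of [1]. Move $\gamma BZ$ into $A$. This preserves the zeros, the vectors $v$ and observability, and the new matrix has determinant $-0.1-1.5\gamma\ne0$. The origin is the only equilibrium. In the original coordinates, the slope is $0$ there and $\gamma$ at infinity. Hence observers with every rate exist for all $\gamma\ne\delta_0$, whereas Problem 1 has no solution for $\gamma=\delta_0$.

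In contrast, for $\gamma>\delta_0$ no gain $L$ makes the error of the observer in [1] globally exponentially stable. That observer adds $L(y-M\hat x(t,1))$ to the ODE. For slope $\delta$, its linear error system has characteristic function

$$
p_\delta(s)=\det\big(sI-A-\delta BZ+LH(s)\big).
$$

This function is affine in $\delta$ because $BZ$ has rank one, and $p_{\delta_0}(s_0)=0$. Thus $p_0(s_0)\le0$ or $p_\gamma(s_0)\le0$. Both functions tend to $+\infty$ along the positive real axis, so one has a root in $[s_0,\infty)$. With the plant at rest, small errors follow the linear system with slope $0$, and normalized large errors converge to solutions of the one with slope $\gamma$. Either unstable root contradicts (3), even without noise.

### B. Nonresonance Cannot Be Dropped

Let $\chi=(\xi,\dot\xi)$ and $Z\chi=\dot\xi$, and consider

$$
\ddot\xi=-\xi+\dot\xi+\Psi(\dot\xi),\qquad\Psi(a)=-(1+\mu)\tanh a.
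$$

For $\mu>0$, the only equilibrium is the origin, and its linearization is Hurwitz. A subcritical Hopf bifurcation occurs at $\mu=0$, with leading amplitude equation $\dot r=-\mu r/2+r^3/8$. For small $\mu>0$, there is therefore a periodic orbit with some period $d$ and a Floquet multiplier $e^{\sigma d}$, where $0<\sigma<1/2$.

Use two transport channels to measure $\xi(t-1)-e^{\sigma d}\xi(t-1-d)$. The zeros are $\sigma+2\pi ik/d$, $k\in\mathbb Z$, and all assumptions except nonresonance hold. The eigenvalues of $A$ have real part $1/2$, so both linearizations are $0$-detectable. Nevertheless, the Floquet solution satisfying $\eta(t+d)=e^{\sigma d}\eta(t)$ is a hidden mode. By Proposition 1, Problem 1 has no solution.

### C. The Componentwise Structure Cannot Be Dropped

Let $\chi=(\xi,\dot\xi,\ddot\xi)$ and $Z=I$. Consider $\dddot\xi=-\xi+\Psi(\chi)$ with output $\dot\xi(t-1)-\xi(t-1)$. The only zero is $s=1$, with $v=(1,1,1)$, and Assumption 2 holds.

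Choose a smooth $\Psi:\mathbb R^3\to\mathbb R$ whose support is compact and misses the first coordinate axis. Require $\Psi(\chi)=2\chi_1-\chi_2+\chi_3$ near the curve $(\cos t,-\sin t,-\cos t)$. The origin is the only equilibrium, and $Df(0)=A$ is $0$-detectable.

Near the curve, the dynamics are linear with characteristic polynomial $(s-1)(s^2+1)$. The curve is thus a periodic orbit, and the variational solution $ve^t$ along it is a hidden mode. Again Problem 1 has no solution.

## VI. Conclusion

For nonresonant, nondegenerate conservation laws with componentwise, sublinear Lipschitz boundary nonlinearities that are $\mathcal C^1$ near the equilibria, robust global state estimation reduces to linear detectability tests at the equilibria and at infinity. The criterion is exact for every Lipschitz constant and every prescribed rate. It covers plants for which no constant injection gain works.

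Two questions remain open: finding efficient observers that attain the criterion, and treating plants with fewer outputs than nonlinear channels.
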